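\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PT}{\widetilde{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Wideband Reliability Function of Degraded Wiretap Channels with Public Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error exponent of secret communication is studied when the eavesdropper hears all feedback, apart from a private link of limited rate. The reliability function is determined at all rates below the secrecy capacity for physically degraded memoryless wiretap channels with a free input symbol and finite capacity per unit cost. The expected cost is constrained, while the number of channel uses and the public feedback rate are not. For the infinite-bandwidth Gaussian channel of capacity $C$, with no private link and an eavesdropper who hears only the feedback, the reliability function is $(\sqrt{C}+\sqrt{C-R})^2$. Secrecy thus rules out the super-exponential error decay of the Schalkwijk-Kailath scheme, yet the exponent stays positive as the rate approaches capacity. With two-way public discussion, the same formula holds against an eavesdropper with an independent Gaussian channel of any finite gain. For the band-limited Gaussian channel, again with no private link and only the feedback overheard, the reliability function is found within a factor of four at all rates, and exactly in the zero-rate limit when the signal-to-noise ratio is at least $1/3$.
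\end{abstract}

\section{Introduction}

Shannon \cite{Shannon49} showed that a message sent over a noiseless public channel can be hidden only by a key of equal length. Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} showed that channel noise can take the place of the key. Feedback helps such a system in two ways. It can raise the secrecy capacity, whether it is public \cite{Leung}, \cite{Maurer}, \cite{AC} or private \cite{AFJK}. It can also reduce the error probability. On the Gaussian channel with an expected power constraint, the Schalkwijk-Kailath (SK) scheme \cite{SK} and its successors \cite{Kramer}, \cite{GN} make the error probability decay faster than any exponential.

G\"und\"uz, Brown and Poor \cite{GBP} found that the two benefits can be had together. If Alice receives the feedback perfectly and Eve hears it only through noise, then the SK scheme is already secure at the full channel capacity; see \cite{LLPS} for colored noise. Such a feedback link has infinite secrecy capacity. If Eve hears the feedback as well as Alice does, the two goals conflict. The classical schemes are reliable because Bob tells Alice what he currently believes, and that is what Eve must not learn. This paper asks how much reliability survives.

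Hayashi, Tyagi and Watanabe \cite{HTW} proved the strong converse for degraded wiretap channels with public feedback. Chou, Tan and Draper \cite{CTD} gave achievable error and secrecy exponents for key agreement with one-way discussion. Forney's decision feedback \cite{Forney} uses one feedback bit per block and so reveals almost nothing, but its exponent vanishes at capacity. Without a secrecy constraint, Mirghaderi, Goldsmith and Weissman \cite{MGW} showed that the Gaussian error exponent is finite when the feedback rate is below the message rate. Their converse counts feedback sequences, so it does not apply to an unlimited public link. We know of no earlier matching bounds on the error exponent for such a link.

In the first part of this paper, we determine the reliability function in the wideband setting of \cite{SK} and \cite{Verdu}, where the expected cost is limited and channel uses are not. The result covers every physically degraded wiretap channel with a free input symbol and finite capacity per unit cost. In the optimal scheme, Bob publishes a list that contains his decision together with many decoys, which are codewords that he is nearly sure were \emph{not} sent. Eve cannot tell the decision from the decoys, while Alice detects an error whenever her codeword is missing from the list. The converse allows arbitrary interaction. It redraws the views of Alice and Bob independently given what Eve knows, and bounds the divergence of the resulting law from the true one.

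For the infinite-bandwidth Gaussian channel of capacity $C$, let the private feedback rate be $R_k$ and let Eve hear only the public feedback. At rates $0<R<C$ we obtain
\begin{equation}\label{e:intro}
E(R)=\begin{cases}\bigl(\sqrt{C}+\sqrt{C-R+R_k}\bigr)^2, & R>R_k,\\ \infty, & R\le R_k.\end{cases}
\end{equation}
Shannon's condition therefore returns in a new role: super-exponential reliability is compatible with secrecy only if the private link can carry a key as long as the message. With $R_k=0$ the exponent falls from $4C$ at zero rate to $C$, not to zero, at capacity. We also give a closed form when Eve observes a noisy copy of Bob's output. With two-way public discussion and $R_k=0$, we show that an eavesdropper with independent noise does not lower the exponent at all, even if her channel is better than Bob's.

In the second part, we consider the band-limited Gaussian channel with $R_k=0$. A linear feedback signal replaces the list, and its exponent approaches the wideband optimum as the bandwidth grows. When Eve hears only the feedback, we determine the exponent within a factor of four, and exactly in the zero-rate limit for signal-to-noise ratios of at least $1/3$. The exact band-limited exponent at positive rates remains open. So does the case of arbitrarily correlated noises allowed in \cite{GBP}.

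Throughout, logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $X^n=(X_1,\ldots,X_n)$. Distances between laws are in total variation.

\section{System Model and Definitions}

Alice transmits over a memoryless channel. On input $x$, Bob's output $Y$ has law $p_x$, and Eve's output $Z$ is obtained by passing $Y$ through a channel $V$. We write $p_xV$ for the joint law of $(Y,Z)$ and $\bar p_x$ for the law of $Z$. All alphabets are standard Borel spaces. If $Z$ is constant, we call the channel \emph{untapped}; Eve then hears only the public messages.

Each input has a finite cost $c(x)\ge0$. There is a symbol $0$ with $c(0)=0$, and the capacity per unit cost is finite:
\begin{equation}\label{e:finite}
D(p_x\|p_0)\le\kappa\, c(x)\quad\text{for all $x$ and some }\kappa<\infty .
\end{equation}
We fix a cost budget $P>0$ and a private feedback rate $R_k\ge0$.

\begin{defn}
A code of duration $T$ and rate $R$ sends a message $W$, uniform on the set $\mathcal W$ of strings of $\lfloor TR/\log2\rfloor$ bits, in a finite number $n$ of channel uses. Before each use, Bob sends Alice a public message and a private message, computed from his past outputs and his local randomness. Alice computes $X_i$ from $W$, her local randomness and the messages so far. Bob computes $\hat W$ from $Y^n$ and his local randomness. The sequence $F$ of public messages is unrestricted, the sequence $K$ of private messages takes at most $e^{TR_k}$ values, and $\EE\sum_i c(X_i)\le TP$.
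\end{defn}

The number $n$ is not tied to $T$, except in Section~\ref{s:band}. Let $P_e=\Pr\{\hat W\ne W\}$.

\begin{defn}
A sequence of codes with $T\to\infty$ is \emph{secure} if $P_e\to0$ and $I(W;F,Z^n)/T\to0$. The \emph{secrecy capacity} $\mathcal C_{sf}$ is the supremum of the rates of secure sequences. The \emph{reliability function} $E(R)$ is the supremum of $\liminf\frac1T\log(1/P_e)$ over secure sequences of rate $R$.
\end{defn}

This is the equivocation criterion of \cite{GBP}. Our codes satisfy a stronger condition: the joint law of $W$ and $(F,Z^n)$ is within $o(1)$ of a product law. This implies $I(W;F,Z^n)=o(T)$, because $\log|\mathcal W|=O(T)$. Our converses also hold along subsequences.

We speak of \emph{two-way discussion} when Alice may send public messages too, in finitely many rounds before, between and after the channel uses. These messages are included in $F$, and Bob may use them.

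\section{The Reliability Function}\label{s:main}

Call $(x,q)$ a \emph{test pair} if $q$ is a law of $(Y,Z)$ whose $Z$-marginal is $\bar p_x$. Eve cannot distinguish such outputs from those caused by $x$. Let $q^Y$ be the $Y$-marginal. For a finite measure $\mu$ on test pairs, define
\[
A=\int D(p_x\|p_0)\,d\mu,\qquad B=\int D(q\|p_0V)\,d\mu,\qquad G=\int D(q^Y\|p_x)\,d\mu .
\]
Let $\mathcal M$ be the set of $\mu$ with $\int c(x)\,d\mu\le P$ and $B<\infty$. By (\ref{e:finite}), $A$ is finite on $\mathcal M$. We write $\Delta=R-R_k$.

\begin{thm}\label{t:main}
The secrecy capacity is $\mathcal C_{sf}=\sup_{\mathcal M}\min\{A,\,A-B+R_k\}$. Let $0<R<\mathcal C_{sf}$. If $R\le R_k$, then $E(R)=\infty$. If $R>R_k$, then $E(R)=E^*(R)$, where
\[
E^*(R)\triangleq\sup\bigl\{G+A-B-\Delta:\ \mu\in\mathcal M,\ A\ge R,\ A-B\ge\Delta\bigr\}.
\]
\end{thm}

The smallest value of $B$ over the choice of the laws $q$ is $B_0\triangleq\int D(\bar p_x\|\bar p_0)\,d\mu$. Hence the capacity formula is the wideband form of the known rates in \cite{GBP}, \cite{AFJK}, \cite{ELG}. The new statement is the one about $E(R)$.

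The quantities $A$, $B$ and $G$ are linear in $\mu$. So $E^*$ is concave and nonnegative on the open half-line of real $R$ below the claimed capacity, and there it is either continuous or identically infinite.

We need two lemmas. The first is the usual resolvability estimate \cite{Hayashi}.

\begin{lem}\label{l:cover}
Let $\Lambda_1,\ldots,\Lambda_d\ge0$ have mean one and be conditionally i.i.d.\ given a random variable $O$. For every $\gamma>0$,
\[
\frac12\,\EE\Bigl|\frac1d\sum_j\Lambda_j-\EE[\Lambda_1|O]\Bigr|\le\EE\bigl[\Lambda_1 1\{\Lambda_1>\gamma\}\bigr]+\frac12\sqrt{\gamma/d}.
\]
\end{lem}

\textbf{Proof:} Split each $\Lambda_j$ according to whether it exceeds $\gamma$. The triangle inequality bounds the large parts by the first term. Each small part has second moment at most $\gamma$, so Cauchy-Schwarz bounds these parts by the second term. \hfill$\square$

\medskip
In particular, take $d$ independent samples from a law $\pi_0$, and replace one of them, chosen uniformly, by a sample from $\pi_1\ll\pi_0$. The joint law moves by at most
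\begin{equation}\label{e:plant}
\pi_1\{d\pi_1/d\pi_0>\gamma\}+\tfrac12\sqrt{\gamma/d}.
\end{equation}

For the second lemma, fix a code and draw all local randomness at the start. Let $\Omega_A$ consist of $W$ and Alice's randomness, let $\Omega_B$ consist of Bob's randomness and $Y^n$, and let $\Theta=(F,K,Z^n)$. Denote their joint law by $\PP$. The \emph{resampled law} is
\[
\PT=\PP_\Theta\,\PP_{\Omega_A|\Theta}\,\PP_{\Omega_B|\Theta}.
\]
It agrees with $\PP$ on $(\Omega_A,\Theta)$ and on $(\Omega_B,\Theta)$. The divergence $D(\PT\|\PP)$ is a conditional lautum information \cite{PV}.

Let $V^*$ be the conditional law of $Y$ given $Z$ under $p_0V$. Let $\QQ$ be the law of the same code on the channel $\bar p_xV^*$, which draws $Z$ from $\bar p_x$ and then $Y$ from $V^*(\cdot|Z)$. Reference channels of this form, and their conditional independence property, are taken from \cite{HTW}.

\begin{lem}\label{l:resample}
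With or without two-way discussion,
\[
D(\PT\|\QQ)=D(\PP\|\QQ)-I(\Omega_A;\Omega_B|\Theta),
\]
where the mutual information is computed under $\PP$. All three terms are finite.
\end{lem}

\textbf{Proof:} Under $\QQ$, each message and each $Z_i$ is generated from one party's variables and the current part of $\Theta$, and is then appended to $\Theta$. Each $Y_i$ is generated from $\Theta$ alone and is appended to $\Omega_B$. These steps preserve conditional independence, so $\QQ=\QQ_\Theta\QQ_{\Omega_A|\Theta}\QQ_{\Omega_B|\Theta}$. By the chain rule, $D(\PP\|\QQ)$ equals $I(\Omega_A;\Omega_B|\Theta)$ plus
\[
D(\PP_\Theta\|\QQ_\Theta)+D(\PP_{\Omega_A|\Theta}\|\QQ_{\Omega_A|\Theta}|\PP_\Theta)+D(\PP_{\Omega_B|\Theta}\|\QQ_{\Omega_B|\Theta}|\PP_\Theta),
\]
and this sum is $D(\PT\|\QQ)$. Finally,
\begin{equation}\label{e:PQ}
D(\PP\|\QQ)=\sum_i\EE\bigl[D(p_{X_i}\|p_0)-D(\bar p_{X_i}\|\bar p_0)\bigr]\le\kappa TP .
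\end{equation}
\hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{t:main}, achievability:} First let $R>R_k$. Take $\mu$ with $\int c\,d\mu<P$, $A>R$ and $A-B>\Delta$. We show that the exponent $G+A-B-\Delta$ is achievable. This suffices: any $\mu$ that is feasible for a rate slightly above $R$ meets these strict inequalities after it is scaled down slightly, and $E^*$ is continuous. Fix a real $G'<G$ and a small $\delta>0$.

\emph{Signals.} We use the pulse position modulation of \cite{Verdu}. Let $|\mu|$ be the mass of $\mu$ and $\ell=\lfloor T|\mu|\rfloor$. Bob draws $\ell$ test pairs $(x_i,q_i)$ independently from $\mu/|\mu|$ and publishes this \emph{pattern}. Put $\mathbf p_1=\prod_i p_{x_i}$, $\mathbf p_0=p_0^{\ell}$ and $\mathbf q=\prod_i q_i$. Define
\[
\mathcal D=\Bigl\{y^\ell:\frac{d\mathbf p_1}{d\mathbf p_0}\ge e^{T(A-\delta)}\Bigr\},\qquad
\mathcal G=\Bigl\{y^\ell:\frac{d\mathbf q^Y}{d\mathbf p_1}\ge e^{TG'}\Bigr\},
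\]
with the ratio taken as $+\infty$ on the singular part. For every pattern,
\begin{equation}\label{e:sets}
\mathbf p_0(\mathcal D)\le e^{-T(A-\delta)},\qquad \mathbf p_1(\mathcal G)\le e^{-TG'} .
\end{equation}
By the law of large numbers, $\mathbf p_1(\mathcal D)\to1$ and $\mathbf q^Y(\mathcal G)\to1$ on average over the pattern.

Split $W=(W_1,W_2)$, where $W_2$ has $\lfloor TR_k/\log2\rfloor$ bits. Bob privately sends a uniform key $K$ of the same length. Alice forms an index $m$ of $\lfloor T(A-2\delta)/\log2\rfloor$ bits, consisting of $W_1$, then $W_2\oplus K$, then fresh random bits. Parse it as $m=(W_1,j,b)$, where $j$ has $\lceil T(B+2\delta)/\log2\rceil$ bits. Both steps are possible for small $\delta$ and large $T$. The pair $(j,b)$ is uniform and independent of $W$. We call $b$ the \emph{bin} of $m$.

There is one slot of $\ell$ channel uses for each possible index. Alice sends $x^\ell$ in slot $m$ and zeros in all other slots.

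\emph{Feedback.} If exactly one slot $\hat m$ has its output in $\mathcal D$, Bob publishes the set
\[
\mathcal L=\{\hat m\}\cup\{\text{slots in the bin of $\hat m$ whose output is in }\mathcal G\}.
\]
Otherwise he publishes the empty set. Alice \emph{accepts} if $m\in\mathcal L$. By (\ref{e:sets}), $\hat m=m$ with probability tending to one. So the probability $\pi_T$ that Alice rejects tends to zero.

Suppose that she accepts although $\hat m\ne m$. Then slot $m$ has its output in $\mathcal G$, and another slot of the same bin has its output in $\mathcal D$. Given the pattern, these events are independent. The probability of such an \emph{undetected error} is therefore at most
\begin{equation}\label{e:undet}
e^{-TG'}\cdot O\bigl(e^{T(\Delta+B+2\delta)}\bigr)\cdot e^{-T(A-\delta)} .
\end{equation}

\emph{Retransmission.} Rejections are repaired by a rare, expensive signal, as in \cite{Kramer}, \cite{GN}, \cite{MGW}. Choose $x_*$ with $p_{x_*}\ne p_0$, and choose $\ell'$ with $\ell'/T\to\infty$ and $\pi_T\ell'/T\to0$. Append $|\mathcal W|$ slots of length $\ell'$. If Alice rejects, she sends $x_*$ throughout slot $W$; all other inputs are zero. Bob tests each slot for $x_*$ against $0$, with both error probabilities at most $e^{-\beta\ell'}$ for some $\beta>0$. If exactly one slot tests positive, he outputs its label. Otherwise he outputs the message given by $\hat m$ and $K$.

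This phase adds $o(T)$ to the expected cost. It adds at most $|\mathcal W|e^{-\beta\ell'}$ to the error probability, which is super-exponentially small. By (\ref{e:undet}), the exponent is at least $G'+A-B-\Delta-3\delta$.

\emph{Secrecy.} Give $b$ to Eve. We change the joint law of $W$ and her view in three steps, each by $o(1)$ on average over the pattern.
\begin{enumerate}
\item Replace $\hat m$ by $m$ and make the retransmission phase silent. Eve's view now depends on the outputs of slot $m$ only through their $Z$-part. So we may let these outputs have law $\mathbf q$ without any further change.
\item Since $\mathbf q^Y(\mathcal G)\to1$, replace $\mathcal L$ by the set of slots in bin $b$ whose output is in $\mathcal G$. This rule no longer refers to $W_1$ or $j$.
\item Given $(W,b)$, the slot with law $\mathbf q$ is uniform among at least $e^{T(B+2\delta)}$ slots, and all other slots have law $(p_0V)^\ell$. Apply (\ref{e:plant}) with $\gamma=e^{T(B+\delta)}$. Its first term vanishes by the law of large numbers, so we may give every slot the law $(p_0V)^\ell$.
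\end{enumerate}
The resulting view is independent of $W$, as required.

If $R\le R_k$, we only need $A>R$. Encrypt the whole message, and let $W_1$ and $j$ be empty. Each bin then has one slot, so undetected errors are impossible and the exponent is infinite. After step 1, Eve's view depends on the message only through the uniform index $m$, which is independent of $W$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{t:main}, converse:} Consider a secure sequence of rate $R$. Since $\PT\ll\QQ$, the encoding rules of the code hold almost surely under $\PT$.

\emph{The measure $\mu$.} Let $q_{i,x}$ be the conditional law of $(Y_i,Z_i)$ given $X_i=x$ under $\PT$. The pair $(X_i,Z_i)$ is a function of $(\Omega_A,\Theta)$, so it has the same law under $\PT$ as under $\PP$. Hence $(X_i,q_{i,X_i})$ is almost surely a test pair. Let $\mu$ be $1/T$ times the sum over $i$ of the laws of these pairs. Then $\int c\,d\mu\le P$.

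\emph{A divergence bound.} For any time-varying memoryless channel $\Pi=(\Pi_{i,x})$, let $\PP^\Pi$ be the law of the code on $\Pi$. Expand $D(\PT\|\PP^\Pi)$ by the chain rule in time. The initial term, for $W$ and the local randomness, does not depend on $\Pi$. Because $X_i$ is a function of the past, the $i$-th term is
\[
I_{\PT}(Y_i,Z_i;\text{past}\,|X_i)+\EE\,D(q_{i,X_i}\|\Pi_{i,X_i}).
\]
All terms are nonnegative. Comparing with the choice $\Pi=q$ gives
\begin{equation}\label{e:pyth}
D(\PT\|\PP^\Pi)=D(\PT\|\PP^q)+\sum_i\EE\,D(q_{i,X_i}\|\Pi_{i,X_i}).
\end{equation}
For a test pair, $D(q\|p_0V)=D(\bar p_x\|\bar p_0)+D(q\|\bar p_xV^*)$. Thus (\ref{e:pyth}) with $\PP^\Pi=\QQ$ reads $D(\PT\|\QQ)=D(\PT\|\PP^q)+T(B-B_0)$. In particular $B<\infty$. By (\ref{e:PQ}), $D(\PP\|\QQ)=T(A-B_0)$. Writing $I=I(\Omega_A;\Omega_B|\Theta)$, we obtain from Lemma~\ref{l:resample}
\begin{equation}\label{e:slack}
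0\le D(\PT\|\PP^q)=T(A-B)-I .
\end{equation}

Now let $\Omega=(\Omega_A,\Omega_B)$, which omits $Z^n$. The inputs and messages do not depend on $Z^n$, so (\ref{e:pyth}) also holds for the laws of $\Omega$, with each channel replaced by its $Y$-marginal. Apply this version to the true channel, and then use data processing and (\ref{e:slack}):
\begin{equation}\label{e:key}
D(\PT_\Omega\|\PP_\Omega)=D(\PT_\Omega\|\PP^q_\Omega)+TG\le T(G+A-B)-I .
\end{equation}

\emph{The rate constraints.} Secrecy and Fano's inequality give
\[
I\ge H(W|\Theta)-H(W|\hat W)\ge T\Delta-o(T).
\]
By (\ref{e:slack}), $A-B\ge\Delta-o(1)$.

If Bob's outputs had law $p_0$ for every input, $\hat W$ would be independent of $W$. The divergence of $\PP_\Omega$ from that law is $TA$. So $(1-P_e)\log|\mathcal W|\le TA+\log2$, and $A\ge R-o(1)$. These two constraints prove the capacity formula.

\emph{The error probability.} Let $R_k<R<\mathcal C_{sf}$. Under $\PT$, the variables $W$ and $\hat W$ are independent given $\Theta$. Hence $\PT\{\hat W=W\}$ is at most the probability of guessing $W$ correctly from $\Theta$ under $\PP$.

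Eve can list the best guess for each of the at most $e^{TR_k}$ values of $K$. If this list contains $W$ with probability $\alpha$, Fano's inequality for lists gives
\[
\alpha\,(\log|\mathcal W|-TR_k)\le I(W;F,Z^n)+\log2=o(T).
\]
So $\alpha\to0$ and $\PT\{\hat W\ne W\}\to1$. The error event is determined by $\Omega$. By data processing and (\ref{e:key}),
\begin{equation}\label{e:dp}
\PT\{\hat W\ne W\}\log\frac1{P_e}-\log2\le D(\PT_\Omega\|\PP_\Omega)\le T(G+A-B-\Delta)+o(T).
\end{equation}
The measure $\mu$ is feasible for a rate $R-o(1)$. The continuity of $E^*$ now gives $E(R)\le E^*(R)$. \hfill$\square$

\medskip
Two-way discussion lets us also treat an eavesdropper whose noise is independent of Bob's. The proof reverses the direction of the channel, in the spirit of Maurer's construction for binary channels \cite{Maurer}.

\begin{thm}\label{t:two}
Let $R_k=0$ and allow two-way discussion.
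\begin{enumerate}
\item[(a)] For the degraded channel, $\mathcal C_{sf}$ and $E(R)$ are as in Theorem~\ref{t:main}.
\item[(b)] Suppose instead that $Y$ and $Z$ are independent given the input $x$, with laws $p_x$ and $\bar p_x$, where $\bar p_x\ll\bar p_0$ for all $x$. Then $\mathcal C_{sf}$, and $E(R)$ for $0<R<\mathcal C_{sf}$, are those of the untapped channel.
\end{enumerate}
\end{thm}

\textbf{Proof:} The converse above used the absence of forward discussion only to obtain $A\ge R-o(1)$. For $R_k=0$ this follows from $A-B\ge R-o(1)$. This proves (a). It also proves the converse of (b), since Eve may ignore $Z^n$.

For the achievability of (b), start from the scheme for the untapped channel, with its pattern and its $M$ indices. Alice sends $x^\ell$ in one of $d$ slots, chosen secretly and uniformly, and zeros in the others. Bob picks a uniform index $m=(S,j,b)$, where $S$ has the length of $W$. He publishes an $M\times d$ table. Row $m$ holds his $d$ received slots, and all other entries are drawn independently from $\mathbf p_0$.

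The column at Alice's secret position has exactly the law of the channel output in the original scheme. So Alice takes the receiver's role. She computes $\hat m=(\hat S,\hat\jmath,\hat b)$ and publishes $\mathcal L$. Bob announces whether $m\in\mathcal L$. If so, Alice publishes $W\oplus\hat S$, and otherwise she publishes $W$. An error requires an undetected error, so (\ref{e:undet}) applies.

For secrecy, replace $\hat m$ by $m$ as before, and attach Eve's output in each slot to the corresponding column. Condition on the pattern, $m$ and $\mathcal L$. The idle columns are i.i.d.\ with law $\pi_0=\mathbf p_0^M\times\bar p_0^{\,\ell}$. Alice's column has a uniform position and a law that is absolutely continuous with respect to $\pi_0$ and does not depend on $d$. Take $\gamma=\sqrt d$ in (\ref{e:plant}) and use dominated convergence. For $d$ large enough in terms of $T$, the table and $Z^n$ are within $o(1)$ of being independent of the pattern, $m$ and $\mathcal L$. The pattern and $\mathcal L$ are within $o(1)$ of being independent of $S$, by the earlier secrecy proof. Hence $W\oplus S$ is secure. \hfill$\square$

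\section{Error Exponents of Binary Symmetric and Gaussian Channels}

Consider first an untapped binary symmetric channel with crossover probability $0<\epsilon<1/2$ and cost $c(x)=x$. Put $\theta=\log\frac{1-\epsilon}{\epsilon}$, so that $\mathcal C_{sf}=C=P\theta(1-2\epsilon)$. Test pairs with $x=0$ do not help. A pair with $x=1$ and $q=\mathrm{Bern}(\beta)$ contributes $2\theta(1-\epsilon-\beta)$ to $G+A-B$. By convexity and scaling, a single $\beta$ at full cost is optimal. Thus, for $R_k<R<C$,
\[
E(R)=2P\theta(1-\epsilon-\beta)-\Delta,
\]
where $\beta$ is the smallest number in $[0,1]$ with $P\,D(\mathrm{Bern}(\beta)\|\mathrm{Bern}(\epsilon))\le C-\Delta$.

Next consider the Gaussian channel with $c(x)=x^2$ and
\begin{equation}\label{e:gauss}
Y=X+N,\qquad Z=\rho Y+\sigma S,\qquad 0\le\rho<1,\quad\sigma^2=1-\rho^2,
\end{equation}
where $N$ and $S$ are independent standard Gaussians. Up to scaling, $Z$ is the noisy copy of Bob's output that Eve overhears in \cite{GBP}. The case $\rho=0$ is equivalent to the untapped channel. Let $C=P/2$, $C_e=\rho^2C$ and $C_s=C-C_e$.

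\begin{cor}\label{c:gauss}
For the channel (\ref{e:gauss}), $\mathcal C_{sf}=\min\{C,C_s+R_k\}$. For $R_k<R<\mathcal C_{sf}$,
\[
E(R)=\begin{cases}\dfrac{C_s}{C}\Bigl(\sqrt{C_s}+\sqrt{C_s-\Delta}\Bigr)^2,&\Delta\ge\Delta_{cr},\\[2ex]
\dfrac{C\,C_s}{C_e}-\Delta,&\Delta<\Delta_{cr},\end{cases}
\]
where $\Delta_{cr}=C_s(1-C_s^2/C_e^2)$ if $C_e>C_s$, and $\Delta_{cr}=0$ otherwise.
\end{cor}

\textbf{Proof:} For a test pair with $D(q\|p_0V)<\infty$, write the mean of $Y$ under $q$ as $x-u$. The mean of $Z-\rho Y$ is then $\rho u$. By the chain rule, $D(q\|p_0V)=D(q^Y\|p_0)+D'$, where $D'$ is the conditional divergence of $Z$ given $Y$ from $V$. A law with mean $\nu$ has divergence at least $\nu^2/2$ from the standard Gaussian. Therefore
\[
D(q^Y\|p_0)\ge\frac{(x-u)^2}{2},\qquad D'\ge\frac{\rho^2u^2}{2\sigma^2}.
\]
Also $D(q^Y\|p_x)=D(q^Y\|p_0)+xu-x^2/2$. It follows that
\[
A-B\le\int\Bigl(xu-\frac{u^2}{2\sigma^2}\Bigr)d\mu,\qquad G+A-B\le\int\Bigl(xu-\frac{\rho^2u^2}{2\sigma^2}\Bigr)d\mu .
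\]
Define $t$ by $\int xu\,d\mu=tP$. Cauchy-Schwarz gives $\int u^2d\mu\ge t^2P$. So the two right-hand sides are at most $C(2t-t^2/\sigma^2)$ and $C(2t-\rho^2t^2/\sigma^2)$.

Both bounds are attained, together with the largest value $A=C$, by one input $x\ne0$ with mass $P/x^2$ and the law $q$ under which $Y=(1-t)x+N$ and $Z=\rho Y+\rho tx+\sigma S$. This gives $\mathcal C_{sf}$, and
\begin{equation}\label{e:tform}
E(R)=\max\bigl\{C(2t-\rho^2t^2/\sigma^2)-\Delta:\ C(2t-t^2/\sigma^2)\ge\Delta\bigr\}.
\end{equation}
The largest feasible $t$ is $t_+=\sigma^2(1+\sqrt{1-\Delta/C_s})$, where the objective equals $Ct_+^2$. The objective increases up to $t=\sigma^2/\rho^2$. So the maximizer is $\min\{t_+,\sigma^2/\rho^2\}$, which gives the two cases. \hfill$\square$

\medskip
Setting $\rho=0$ gives (\ref{e:intro}). By Theorem~\ref{t:two}(b), with two-way discussion and $R_k=0$, the exponent $(\sqrt C+\sqrt{C-R})^2$ also holds when Eve observes $gX+S$, for every finite gain $g$.

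The corollary also applies to problems without secrecy. A code that uses only feedback of rate $R_k$ is trivially secure in the untapped model. For $R_k<R<C$ its exponent is therefore at most (\ref{e:intro}), which is below $2P$ at any bandwidth. The upper bound in \cite[Theorem~3]{MGW} exceeds $4P$.

\section{Gaussian Wiretap Channel with Limited Bandwidth}\label{s:band}

The list scheme uses exponentially many channel uses. We now keep the channel (\ref{e:gauss}), set $R_k=0$, and require $n=T$, so that $P$ is the signal-to-noise ratio. Denote the resulting reliability function by $E_b(R;P)$. Define
\[
\Gamma(x)=\tfrac12\log(1+x),\qquad g(\zeta)=-\tfrac12\log(1-\zeta^2),\qquad\psi(x)=\tfrac12\bigl(x+\sqrt{x^2+x}\bigr).
\]
In the scheme below, Bob publishes his received vector minus $t$ times the decoded codeword. For $t=1$ this is his estimate of the noise, which says nothing about the message when he decodes correctly.

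\begin{thm}\label{t:band}
Let $0<R<\Gamma(P)-\Gamma(\rho^2P)$.
\begin{enumerate}
\item[(a)] For $t>0$, put
\[
a=(1-t)^2+\frac{\rho^2t^2}{\sigma^2},\quad v=\frac{P}{1+(1-t)^2P},\quad r=R+\Gamma(aP)-\Gamma((1-t)^2P).
\]
If $R+\Gamma(aP)<\Gamma(P)$, then
\[
E_b(R;P)\ge\Phi\triangleq\min_{\zeta:\,g(\zeta)\le r}\bigl\{tv(1-\zeta)+g(\zeta)-r\bigr\}.
\]
\item[(b)] $E_b(R;P)\le\psi(Pe^{-2R})$.
\end{enumerate}
\end{thm}

\textbf{Proof of (a):} Fix $E'<\Phi$ and a small $\delta>0$. Give each message $\lceil e^{n(\Gamma(aP)+\delta)}\rceil$ codewords, drawn independently and uniformly from the sphere of radius $\sqrt{nP}$. Alice sends a uniformly chosen codeword $\mathbf x_1$ of her message. The total rate is below $\Gamma(P)$, so Bob's maximum likelihood estimate $\hat{\mathbf x}$ is correct with probability tending to one \cite{Shannon59}.

Bob publishes $\mathbf U=\mathbf Y-t\hat{\mathbf x}$. Call a codeword $\mathbf x$ \emph{consistent} if $|\ip{\mathbf x}{\mathbf U}-(1-t)nP|\le n\delta$. Bob also announces whether
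\[
\Xi\triangleq\sum_{\mathbf x\ne\hat{\mathbf x}\text{ consistent}}\exp\ip{\mathbf x-\hat{\mathbf x}}{\mathbf Y}\ \le\ e^{-nE'} .
\]
This is Forney's test \cite{Forney}, restricted to consistent codewords. Alice accepts if the test is passed and her own codeword is consistent.

\emph{Undetected errors.} Let $M$ be the number of codewords and $\varphi$ the noise density. The terms of $\Xi$ are the ratios $\varphi(\mathbf y-\mathbf x)/\varphi(\mathbf y-\hat{\mathbf x})$. So, for every codebook, the probability that Alice accepts a wrong $\hat{\mathbf x}$ is
\[
\frac1M\int\varphi(\mathbf y-\hat{\mathbf x}(\mathbf y))\,\Xi\,1\{\Xi\le e^{-nE'}\}\,d\mathbf y\le e^{-nE'} .
\]

\emph{Rejections.} Up to an event of vanishing probability, we may replace $\hat{\mathbf x}$ by $\mathbf x_1$. Then $\mathbf U=(1-t)\mathbf x_1+\mathbf N$. With probability tending to one, $\|\mathbf N\|^2=n+o(n)$ and $\ip{\mathbf x_1}{\mathbf N}=o(n)$. Condition on such a pair $(\mathbf x_1,\mathbf N)$. The codeword $\mathbf x_1$ is then consistent.

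Choose an orthonormal basis of the plane spanned by $\mathbf x_1$ and $\mathbf N$, with the first vector along $\mathbf U$. Orient it so that $\mathbf x_1/\sqrt{nP}$ has coordinates $(\xi^*,\sqrt{1-\xi^{*2}})$. Then $1-\xi^{*2}=v/P+o(1)$. For any other codeword $\mathbf x$, write the coordinates of $\mathbf x/\sqrt{nP}$ in this plane as $(\xi,\zeta\sqrt{1-\xi^2})$. The pair $(\xi,\zeta)$ has density
\[
\frac{n-2}{2\pi}\,(1-\xi^2)^{(n-3)/2}(1-\zeta^2)^{(n-4)/2}.
\]
If $\mathbf x$ is consistent, then $\xi=\xi^*+O(\delta)$ and
\[
\ip{\mathbf x-\mathbf x_1}{\mathbf Y}=\ip{\mathbf x-\mathbf x_1}{\mathbf U}+t\ip{\mathbf x-\mathbf x_1}{\mathbf x_1}=-n\bigl[tv(1-\zeta)+O(\delta)\bigr].
\]
The expected number of other consistent codewords in $d\zeta$ is at most $e^{n(r+O(\delta))-(n-4)g(\zeta)}d\zeta$. So, with probability tending to one, none of them has $g(\zeta)>r+O(\delta)$. The expected contribution of the rest to $\Xi$ is at most $e^{-n(\Phi-\eta_\delta)}$, where $\eta_\delta\to0$ as $\delta\to0$. For small $\delta$, Markov's inequality shows that the rejection probability vanishes.

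\emph{Secrecy.} Up to an event of vanishing probability, Eve sees a passed test together with
\[
\mathbf U=(1-t)\mathbf x_1+\mathbf N,\qquad(\mathbf Z-\rho\mathbf U)/\sigma=(\rho t/\sigma)\mathbf x_1+\mathbf S .
\]
This is equivalent to observing $\sqrt a\,\mathbf x_1$ in unit Gaussian noise. Apply Lemma~\ref{l:cover} to the codewords of one message. Let $O$ have law $\mathcal N(0,(1+aP)\mathbf I)$, and let $\Lambda_j$ be the ratio at $O$ of the output density of the $j$-th codeword to the density of $O$. Under the true output law, $\frac1n\log\Lambda_1\to\Gamma(aP)$ in probability. With $\gamma=e^{n(\Gamma(aP)+\delta/2)}$, the lemma shows that Eve's law given the message is, on average, within $o(1)$ of a fixed law. We may therefore fix a codebook for which both this distance and the rejection probability $\pi_n$ vanish.

\emph{Retransmission.} Append $\lceil\eta n\rceil$ channel uses. By a volume argument, a ball of radius $O(\sqrt n)$ in this dimension contains $|\mathcal W|+1$ points, including the origin, at pairwise distance at least $\sqrt n$. Scale them by $\omega_n\to\infty$, with $\omega_n^2\pi_n\to0$. Alice sends the origin if she accepts, and the point assigned to $W$ otherwise. Bob finds the nearest point, and keeps his first estimate if it is the origin. This costs $o(n)$ expected energy and adds at most $|\mathcal W|e^{-\omega_n^2n/8}$ to $P_e$.

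Running the first phase at rate $(1+\eta)R$ keeps the overall rate at $R$. Since $\Phi$ is continuous in $R$, letting $\eta\to0$ and $E'\to\Phi$ proves (a). \hfill$\square$

\medskip
\textbf{Proof of (b):} Eve may ignore $Z^n$, so assume that the channel is untapped. Fix $h>0$ with $\Gamma(h)<R$. For the analysis only, let Alice publish at the end
\[
\lambda=1+\lfloor\|\mathbf X\|^2\rfloor,\qquad\mathbf Z'=\sqrt{hn/\lambda}\,\mathbf X+\mathbf N',
\]
where $\mathbf N'$ is a fresh standard Gaussian vector included in $\Omega_A$. Form $\PT$ with $\Theta=(F,\lambda,\mathbf Z')$.

We first show that $W$ cannot be guessed from $\Theta$. For any $\eta>0$, each of the following holds with probability tending to one.
\begin{itemize}
\item $d\PP_{F|W}/d\PP_F\le e^{n\eta}$, because $I(W;F)=o(n)$.
\item $\lambda\le n^2$, by Markov's inequality.
\item The density of $\mathbf Z'$ given $\mathbf X$ is at most $e^{n(\Gamma(h)+\eta)}$ times the density of $\mathcal N(0,(1+h)\mathbf I)$, because the signal in $\mathbf Z'$ has energy at most $hn$.
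\end{itemize}
On this event, replace the two densities by their bounds and sum over $\lambda$. Any guess is then seen to be correct with probability at most $o(1)+n^2e^{n(\Gamma(h)+2\eta)}/|\mathcal W|$, which vanishes for small $\eta$. As before, $\PT\{\hat W\ne W\}\to1$, so $(1-o(1))\log(1/P_e)\le D(\PT\|\PP)+\log2$.

Here $\log(d\PP/d\QQ)=\ip{\mathbf X}{\mathbf Y}-\|\mathbf X\|^2/2$. By Lemma~\ref{l:resample}, $D(\PT\|\QQ)\le D(\PP\|\QQ)$. Since $\mathbf X$ has the same law under $\PP$ and $\PT$,
\[
D(\PT\|\PP)\le\EE\ip{\mathbf X}{\mathbf Y}-\EE_{\PT}\ip{\mathbf X}{\mathbf Y}=\sum_i\EE\,\mathrm{Cov}(X_i,Y_i|\Theta).
\]
Let $\mathbf X'=\mathbf X-\sqrt{h\lambda/n}\,\mathbf Z'/(1+h)$. It differs from $\mathbf X$ by a function of $\Theta$, and it satisfies $\EE\|\mathbf X'\|^2\le(nP+1)/(1+h)$ and $\EE\ip{\mathbf X'}{\mathbf N}=0$. For $\tau>0$, the inequality $xy\le(\tau x+y)^2/(4\tau)$ gives
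\[
\sum_i\EE\,\mathrm{Cov}(X_i',X_i'+N_i|\Theta)\le\frac{\EE\|(1+\tau)\mathbf X'+\mathbf N\|^2}{4\tau}\le\frac{1}{4\tau}\Bigl((1+\tau)^2\,\frac{nP+1}{1+h}+n\Bigr).
\]
With $x=P/(1+h)$ and $\tau=\sqrt{1+1/x}$, the right-hand side is $n\psi(x)+O(1)$. Letting $h\uparrow e^{2R}-1$ proves (b). \hfill$\square$

\begin{cor}\label{c:band}
\begin{enumerate}
\item[(i)] For $0<R<C_s$, the exponent $\nu E_b(R/\nu;P/\nu)$ obtained with $\nu$ channel uses per unit time tends, as $\nu\to\infty$, to the exponent of Corollary~\ref{c:gauss} with $R_k=0$.
\item[(ii)] If $\rho=0$ and $0<R<\Gamma(P)$, then $\frac12Pe^{-2R}\le E_b(R;P)\le2Pe^{-2R}$.
\item[(iii)] If $\rho=0$ and $P\ge1/3$, then $\lim_{R\downarrow0}E_b(R;P)=\frac12\bigl(P+\sqrt{P^2+P}\bigr)$.
\end{enumerate}
\end{cor}

\textbf{Proof:} (i) Corollary~\ref{c:gauss} is an upper bound for every $\nu$. Any $t$ that is strictly feasible in (\ref{e:tform}) meets the condition of Theorem~\ref{t:band}(a) for large $\nu$. Since $g(\zeta)\ge\zeta^2/2$, we have $\Phi\ge tv-(tv)^2/2-r$. With $P/\nu$ and $R/\nu$ in place of $P$ and $R$, this bound multiplied by $\nu$ tends to $C(2t-\rho^2t^2/\sigma^2)-R$.

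(ii) Let $y=e^{-2R}>1/(1+P)$, and take $t=1$, so that $v=P$ and $r=R$. For $1-\zeta^2\ge y$, the inequality $\log z\le z-1$ gives $g(\zeta)-R\ge-\frac12(1+P)(1-\zeta^2-y)$. Hence
\[
P(1-\zeta)+g(\zeta)-R\ge\frac{Py}2+\frac12\bigl[P(1-\zeta)^2+\zeta^2-1+y\bigr].
\]
The bracket is nonnegative, because $P(1-\zeta)^2+\zeta^2\ge P/(1+P)$. This proves the lower bound.

If $Py\ge1/8$, then $\psi(Py)\le2Py$ and the upper bound follows from Theorem~\ref{t:band}(b). Otherwise $P<1/7$, and Corollary~\ref{c:gauss} gives
\[
E_b(R;P)\le\frac P2\Bigl(1+\sqrt{1-2R/P}\Bigr)^2\le2P\Bigl(1-\frac R{2P}\Bigr)^2\le2Pe^{-R/P}\le2Py .
\]

(iii) For $P>1/3$, take $t=\sqrt{1+1/P}<2$. Then $a<1$, so this $t$ is admissible for small $R$, and $\Phi\to tv=\psi(P)$ as $R\to0$. For $P=1/3$, let $t\uparrow2$. Theorem~\ref{t:band}(b) gives the matching upper bound. \hfill$\square$

\medskip
Neither constant in (ii) can be improved. By (i), at low signal-to-noise ratios the ratio $E_b(R;P)/(Pe^{-2R})$ comes arbitrarily close to $2$ near zero rate and to $1/2$ near capacity.

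\small
\begin{thebibliography}{99}
\bibitem{Shannon49} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, 1949.
\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{Leung} S. K. Leung-Yan-Cheong, ``Multi-user and wiretap channels including feedback,'' Ph.D. dissertation, Stanford University, 1976.
\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{AFJK} E. Ardestanizadeh, M. Franceschetti, T. Javidi and Y.-H. Kim, ``Wiretap channel with secure rate-limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
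\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, 1966.
\bibitem{Kramer} A. J. Kramer, ``Improving communication reliability by use of an intermittent feedback channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, 1969.
\bibitem{GN} R. G. Gallager and B. Nakibo\u{g}lu, ``Variations on a theme by Schalkwijk and Kailath,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{GBP} D. G\"und\"uz, D. R. Brown III and H. V. Poor, ``Secret communication with feedback,'' in \emph{Proc. ISITA}, 2008; arXiv:0812.1713.
\bibitem{LLPS} C. Li, Y. Liang, H. V. Poor and S. Shamai, ``Secrecy capacity of colored Gaussian noise channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{HTW} M. Hayashi, H. Tyagi and S. Watanabe, ``Strong converse for a degraded wiretap channel via active hypothesis testing,'' arXiv:1410.0443, 2014.
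\bibitem{CTD} T.-H. Chou, V. Y. F. Tan and S. C. Draper, ``The sender-excited secret key agreement model: Capacity, reliability and secrecy exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015; arXiv:1107.4148.
\bibitem{Forney} G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.
\bibitem{MGW} R. Mirghaderi, A. Goldsmith and T. Weissman, ``Achievable error exponents in the Gaussian channel with rate-limited feedback,'' arXiv:1007.1986.
\bibitem{Verdu} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.
\bibitem{ELG} M. El-Halabi, T. Liu and C. N. Georghiades, ``Secrecy capacity per unit cost,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{Hayashi} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
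\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Lautum information,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Shannon59} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, 1959.
\end{thebibliography}
\end{document}
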